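# Exact Lyapunov sums and Ising correlation length of a critical two-dimensional disordered network at every width

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a two-dimensional network model of symmetry class D on a cylinder with $2N$ channels. Only neighbouring channels scatter, and the node parameters are independent with density proportional to $(\sinh t)^{s-1}$, $0<s<1$. The model is equivalent to a self-dual random-bond Ising ferromagnet. For every $N\ge2$ and $k\le N$, with boundary sign $(-1)^{k-1}$ around the cylinder, we express the sum of the $k$ largest Lyapunov exponents through a $k$-fold Coulomb gas integral. This gives the quenched free energy and the typical spin correlation length of the Ising cylinder at every circumference. As $N\to\infty$ at fixed disorder, we prove that the finite-size free energy is that of central charge $1/2$, and that the effective magnetic exponent is $\frac18+\frac1{16\ln N}+o(1/\ln N)$. This establishes, for these coupling laws, the cylinder form of the logarithmic correction predicted by Ludwig.

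---

***Introduction.—*** Localization in two dimensions is usually studied through the Lyapunov exponents of a long cylinder, whose dependence on the width distinguishes insulators, metals and critical points. Exact results have mostly concerned wires without transverse geometry. For the multichannel Schrödinger equation with isotropic matrix white noise, the density of states was found in [1, 2]. Grabsch [3] then obtained every Lyapunov exponent in the unitary class, by writing the sum of the first $k$ as the logarithmic derivative of a $k$-fold integral. Since all channels are coupled equally, that model has no Anderson transition, and Ref. [3] leaves anisotropic couplings as an open problem.

The natural models with local couplings are networks of Chalker–Coddington type [4]. For the original one, the sum of all positive exponents is known [5]. Networks of class D are equivalent to the random-bond Ising model [6], for which field theory predicts pure Ising exponents with logarithmic corrections [7, 8]. In particular, Ludwig [8] predicted that the $q$-th moment of the critical spin correlation decays as $r^{-q/4}(\ln r)^{q(q-1)/8}$. The typical correlation should then decay as $r^{-1/4}(\ln r)^{-1/8}$, with running exponent $\frac18+\frac1{16\ln r}$. On the rigorous side, conformal invariance has been proved when the disorder vanishes with the mesh [9], and a recent preprint treats interfaces at sufficiently weak fixed disorder [10]. These results do not give the logarithmic correction or formulas at finite width.

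Here we show that the structure found in [3] survives in a two-dimensional network with local, independent disorder of a particular law. We obtain exact sums of Lyapunov exponents at every width, and we extract from them the critical amplitudes and Ludwig's coefficient.

***Model and main results.—*** Let $N\ge2$ and $n=2N$. Consider real amplitudes with $\psi_{j+n}=\omega\psi_j$, where $\omega\neq0$ is real. The node $B_j(t)$ acts on channels $j,j+1$ (mod $n$) by

$$\begin{pmatrix}\psi_j\\ \psi_{j+1}\end{pmatrix}\mapsto\begin{pmatrix}\cosh t&\sinh t\\ \sinh t&\cosh t\end{pmatrix}\begin{pmatrix}\psi_j\\ \psi_{j+1}\end{pmatrix}.$$

For $\omega=\pm1$ it conserves the current $\sum_{j=1}^n(-1)^j\psi_j^2$. One slice of the cylinder has transfer matrix

$$\mathcal T=\prod_{j\text{ even}}B_j(t_j)\prod_{j\text{ odd}}B_j(t_j).$$

All node parameters in all slices are independent, with density

$$\kappa_s^{-1}(\sinh t)^{s-1}\quad(t>0),\qquad 0<s<1. \tag{1}$$

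This law is a real form, at $d=0$, of the integral kernel of the $so(d)$ spinorial $R$-matrix [11, Eq. (3.1)]. Our proofs do not use the Yang–Baxter equation.

Let $\gamma_1(\omega)\ge\dots\ge\gamma_n(\omega)$ be the Lyapunov exponents per slice, and set

$$\Lambda_k(\theta)=\sum_{a=1}^k\gamma_a\big((-1)^{k-1}e^\theta\big),\qquad \Lambda_k=\Lambda_k(0).$$

With $\lambda_{ab}=\lambda_a-\lambda_b$, define

$$Z_{N,k}(s,\theta)=\int_{\mathbb R^k}\prod_{a<b}\lambda_{ab}\sinh(\pi\lambda_{ab})\prod_{a=1}^k e^{i\theta\lambda_a}\,w(\lambda_a)^N\,d\lambda_a, \tag{2}$$

$$w(\lambda)=\Big|\Gamma\big(\tfrac{1+s}4+\tfrac{i\lambda}2\big)\,\Gamma\big(\tfrac{1-s}4+\tfrac{i\lambda}2\big)\Big|^2 .$$

Since $w\sim8\pi^2|\lambda|^{-1}e^{-\pi|\lambda|}$, the integral converges for $k\le N$.

**Theorem 1.** *For $N\ge2$, $1\le k\le N$, $0<s<1$ and real $\theta$,*

$$\Lambda_k(\theta)=\frac2N\,\partial_s\ln Z_{N,k}(s,\theta). \tag{3}$$

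For a given sign of $\omega$, this determines every second partial sum up to $k=N$.

**Theorem 2.** *Fix $s\in(0,1)$ and an integer $m\ge0$, and let $v=\tan(\pi s/2)$. As $N\to\infty$,*

$$\Lambda_{N-m}=Ne(s)+\frac{\pi v}{2N}\Big[\frac13-m^2\Big(1+\frac1{2\ln N}\Big)+O\big((\ln N)^{-6/5}\big)\Big], \tag{4}$$

*where*

$$e(s)=\int_0^\infty\frac{\sinh(sp)\,dp}{(1-e^{-p})\cosh^2(p/2)}.$$

*Moreover, for $\omega=(-1)^{N-1}$ the localization length $1/\gamma_N$ is of the order of the width:*

$$\tfrac12\pi v+o(1)\le N\gamma_N\le\pi v+o(1). \tag{5}$$

Now take the square-lattice Ising model on a cylinder of circumference $N$ and length $x$, with free ends. Its couplings, which include the inverse temperature, are independent and positive. They have density proportional to $(\sinh2K)^{s-1}$ around the cylinder and to $(\sinh 2K')^{-s}$ along it. At $s=\frac12$ all bonds have the same law and $v=1$.

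**Corollary 3.** *Almost surely as $x\to\infty$,*

$$\frac{\ln Z_{\rm Ising}}{Nx}\to f_N=\tfrac12\mathbb E\ln(2\sinh2K')+\frac1{N^2}\,\partial_s\ln Z_{N,N}(s,0),$$

$$-\frac1x\ln\langle S_{0,1}S_{x,1}\rangle\to\frac1{L_{\rm c}}=\frac1N\,\partial_s\ln\frac{Z_{N,N}(s,0)}{Z_{N,N-1}(s,0)}.$$

*For fixed $s$ and $N\to\infty$,*

$$f_N=f_\infty+\frac{\pi v}{6N^2}\Big[\frac12+O\big((\ln N)^{-6/5}\big)\Big],$$

$$\frac1{L_{\rm c}}=\frac{2\pi v}N\Big[\frac18+\frac1{16\ln N}+O\big((\ln N)^{-6/5}\big)\Big]. \tag{6}$$

With $v$ as the anisotropy factor, the two brackets are the usual finite-size definitions of the central charge and the magnetic exponent.

***Lyapunov exponents from a matrix process.—*** Fix $k\le N$ and, for now, $\theta\ne0$. Put

$$\omega=(-1)^{k-1}e^\theta,\qquad z=\omega^2,\qquad \epsilon=\mathrm{diag}\big((-1)^j\big)_{j=1}^n .$$

We follow $k$ solutions, which form an $n\times k$ matrix $\Psi$ with rows $\psi_j^T$. There is a unique sequence of symmetric $k\times k$ matrices such that

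$$\Omega_j-\Omega_{j-1}=(-1)^j\psi_j\psi_j^T,\qquad\Omega_{j+n}=z\Omega_j .$$

It has $\Omega_0=\Psi^T\epsilon\Psi/(z-1)$. These current potentials play the role of the inverse of the auxiliary matrix $H$ in [3]. Let

$$\tau_j=\det\Omega_j,\qquad\eta_j=(-1)^j\psi_j^T\Omega_j^{-1}\psi_{j+1}.$$

The node $B_j(t)$ preserves $\psi_j\psi_j^T-\psi_{j+1}\psi_{j+1}^T$. It therefore changes only $\Omega_j$ and its translates by multiples of $n$, and the change has rank at most two. We have

$$(-1)^j\psi_j^T\Omega_j^{-1}\psi_j=1-\frac{\tau_{j-1}}{\tau_j},\qquad(-1)^j\psi_{j+1}^T\Omega_j^{-1}\psi_{j+1}=1-\frac{\tau_{j+1}}{\tau_j},$$

so the matrix determinant lemma gives

$$\frac{\tau_j(B_j(t)\Psi)}{\tau_j(\Psi)}=(\cosh t+\eta_j\sinh t)^2-\frac{\tau_{j-1}\tau_{j+1}}{\tau_j^2}\sinh^2t. \tag{7}$$

In particular $\partial_t\ln|\tau_j|=2\eta_j$ along the flow of $B_j$.

We regard $\Psi$ as a point of the Grassmannian $\mathrm{Gr}(k,n)$. A function with $f(\Psi g)=|\det g|^{-n}f(\Psi)$ for $g\in GL_k(\mathbb R)$ defines a measure $f\,d\Psi$ on it. A matrix $B$ of determinant one maps this measure to $f(B^{-1}\Psi)\,d\Psi$.

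***Stationary distribution and explicit results.—*** The next two lemmas are proved in the End Matter and in Section S1.

**Lemma 1.** *The set $\{\tau_1\cdots\tau_n\ne0\}\subset\mathrm{Gr}(k,n)$ has a connected component $\mathcal D$ on which $\eta_j>0$ and $\tau_{j-1}\tau_{j+1}>0$ for every $j$.*

We take the component constructed in the End Matter and set, for $|s|<1$,

$$P_s=\mathbf 1_{\mathcal D}\prod_{j=1}^n|\tau_j|^{((-1)^js-1)/2},\qquad\mathcal Z(s)=\int P_s\,d\Psi .$$

**Lemma 2.** *For $|s|<1$ we have $\mathcal Z(s)=c\,e^{c's}Z_{N,k}(s,\theta)$, where $c>0$ and $c'$ do not depend on $s$.*

*Proof of Theorem 1.* Inside $\mathcal D$, the forward flow of $B_j$ increases $|\tau_j|$ and fixes the other $\tau_i$. It therefore preserves $\mathcal D$.

Let $\Psi\in\mathcal D$ and $\zeta=\sqrt{\tau_{j-1}\tau_{j+1}}/|\tau_j|$. Then $\eta_j+\zeta\ge1$. Otherwise, by (7), the backward orbit would stay in $\mathcal D$ while $|\tau_j|\to\infty$, which contradicts monotonicity. Hence $B_j(-t)\Psi\in\mathcal D$, for $t>0$, exactly when $\coth t>\eta_j+\zeta$. Substituting $y=\coth t$,

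$$\int_{\coth t>\eta_j+\zeta}(\sinh t)^{s-1}\Big|\frac{\tau_j(B_j(-t)\Psi)}{\tau_j(\Psi)}\Big|^{-\frac{1+s}2}dt=\int_{\eta_j+\zeta}^\infty\frac{dy}{[(y-\eta_j)^2-\zeta^2]^{\frac{1+s}2}}=\kappa_s\zeta^{-s}.$$

Thus a random node at $j$ performs the replacement

$$\mathbf 1_{\mathcal D}\,|\tau_j|^{-\frac{1+s}2}\ \longmapsto\ \mathbf 1_{\mathcal D}\,|\tau_j|^{\frac{s-1}2}\,|\tau_{j-1}\tau_{j+1}|^{-\frac s2}.$$

Let $\mu_{\pm}$ be the probability measures proportional to $P_{\pm s}\,d\Psi$. The odd layer maps $\mu_+$ to $\mu_-$, and the even layer maps $\mu_-$ to $\mu_+$. So $\mu_+$ is stationary.

Start from $\mu_+$, independently of the nodes. Put

$$\mathcal V=\frac1{2N}\sum_{i=1}^N\ln|\tau_{2i}|,\qquad D=\sum_{j=1}^n(-1)^j\ln|\tau_j| .$$

Both $D$ and $\mathcal V-\frac12\ln\det\Psi^T\Psi$ are functions on the Grassmannian. Since $\mu_+$ is stationary and absolutely continuous, Oseledets' theorem shows that after $x$ slices $\mathcal V/x\to\Lambda_k(\theta)$ in probability.

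The odd layer leaves $\mathcal V$ unchanged. The even layer changes it by $1/(2N)$ times the change of $D$. By Lemma 2, $D$ is integrable under $\mu_\pm$, with mean $2(\ln\mathcal Z)'(\pm s)$. The $L^1$ ergodic theorem gives

$$\Lambda_k(\theta)=\frac1N\big[(\ln\mathcal Z)'(s)-(\ln\mathcal Z)'(-s)\big].$$

This is (3), because $Z_{N,k}$ is even in $s$.

Finally, when $\omega$ has sign $(-1)^{k-1}$, all entries of the matrices $\wedge^kB_j(t)$ are nonnegative. Only $\wedge^kB_n$ depends on $\theta$, through factors $e^{\pm\theta}$. Hence $|\Lambda_k(\theta)-\Lambda_k(0)|\le|\theta|$, and the case $\theta=0$ follows by dominated convergence. ∎

Reversing the sign of $\omega$ only changes signs of these entries, so we also have

$$\sum_{a\le k}\gamma_a\big((-1)^k\big)\le\Lambda_k. \tag{8}$$

***Relation with the random-bond Ising model.—*** Put $K=t_{2i}/2$ and $\sinh2K'\,\sinh t_{2i-1}=1$. Then (1) gives the stated coupling laws. The row transfer matrix is $\prod(2\sinh2K')^{1/2}\,\hat{\mathcal T}$, with

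$$\hat{\mathcal T}=\prod_ie^{t_{2i}\sigma_i^z\sigma_{i+1}^z/2}\prod_ie^{t_{2i-1}\sigma_i^x/2}.$$

We use Kaufman's spinor description [12]. On the sector $\prod_i\sigma^x_i=\pm1$, the matrix $\hat{\mathcal T}$ is a half-spin representation of $\mathcal T$ with $\omega=\pm(-1)^{N-1}$. The other half-spin representation for the same $\omega$ is the opposite sector with $t_n\to-t_n$. The top exponents of the two representations are the two numbers $\frac12(\gamma_1+\dots+\gamma_{N-1}\pm\gamma_N)$.

*Proof of Corollary 3.* Let $\phi_\pm$ be the top exponents of $\hat{\mathcal T}$ in the even and odd sectors. The matrix $\hat{\mathcal T}$ is nonnegative in the $\sigma^z$ basis, so $\phi_-\le\phi_+$. It is also nonnegative in the $\sigma^x$ basis, where $t_n\to-t_n$ only changes signs of entries and so cannot increase the exponent of the odd sector. Thus $\phi_+$ is the larger of its two candidates, and $\phi_+=\Lambda_N/2$.

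In the odd sector the Majorana operators are periodic. Shifting them by one site reverses the sign of their product, so it exchanges the two half-spin representations. The shift also preserves the law of a long product, apart from its first and last layers. The two candidates are therefore equal. Hence $\gamma_N((-1)^N)=0$ and $\phi_-=\Lambda_{N-1}/2$.

In the $\sigma^x$ basis, both blocks of $\hat{\mathcal T}$ have strictly positive entries with integrable logarithms. Every entry of a long product then grows almost surely at the top rate [13, Theorem 5]. Up to the scalar prefactors, the partition function is an entry of the even block. The spin correlation is the ratio of an odd entry to an even one. This gives

$$f_N=\tfrac12\mathbb E\ln(2\sinh2K')+\phi_+/N,\qquad 1/L_{\rm c}=\phi_+-\phi_- ,$$

and Theorems 1 and 2 finish the proof. ∎

***Asymptotic behavior for large width.—*** From now on $\theta=0$ and $k=N-m$, and $\mathbb E$ refers to the probability density $\mathsf P$ proportional to the integrand of (2). Let

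$$g(\lambda)=-\ln(\lambda\sinh\pi\lambda),\qquad T(\lambda)=\tanh\pi\lambda,$$

$$F(\lambda)=\frac12+\frac1\pi\arctan\frac{\sinh\pi\lambda}{\cos(\pi s/2)},\qquad\rho=F'.$$

Then $\hat\rho(p)=\cosh(sp/2)/\cosh(p/2)$ and $\partial_s\rho=\frac v2(T\rho)'$. The operator $\mathcal Af=-(g*f)''$ has Fourier multiplier

$$\hat{\mathcal A}(p)=\frac{2\pi|p|}{1-e^{-|p|}} .$$

The integral formula for the trigamma function gives $-(\ln w)''=\mathcal A\rho$. By parity and Stirling's formula, $\ln w=g*\rho+\ln4\pi^2$. So (2) describes $k$ charges in a background $N\rho$, and the system is neutral at $k=N$.

Let $\mathcal L=\sum_a\delta_{\lambda_a}$ and $M=\mathcal L-N\rho$, which has total mass $-m$. Write $M(f)=\int f\,dM$ and $K[M]=\iint K\,dM\,dM$. For a smooth $\xi$, bounded together with its derivatives, set

$$K_\xi(\lambda,\mu)=-\big(\xi(\lambda)-\xi(\mu)\big)g'(\lambda-\mu),\qquad J_\xi(\lambda,\mu)=\frac{\xi(\lambda)-\xi(\mu)}{\lambda-\mu}.$$

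We use loop equations, as in [14]. Since $K_\xi(\lambda,\lambda)=2\xi'(\lambda)$,

$$U_\xi:=\mathsf P^{-1}\sum_a\partial_a\big(\xi(\lambda_a)\mathsf P\big)=\tfrac12K_\xi[\mathcal L]+N\mathcal L\big(\xi\,(g*\rho)'\big).$$

Also $\int K_\xi(\cdot,\mu)\rho(\mu)\,d\mu$ is the sum of $g*(\xi\rho)'$ and $-\xi\,(g*\rho)'$, and these two terms have the same integral against $\rho$. Therefore

$$U_\xi=\tfrac12K_\xi[M]+NM\big(g*(\xi\rho)'\big),\qquad\mathbb EU_\xi=0. \tag{9}$$

Now $\partial_s\ln Z_{N,k}=N\,\mathbb E\mathcal L(g*\partial_s\rho)$, and Parseval's identity gives $2\int\rho\;g*\partial_s\rho=e(s)$. Theorem 1 and (9) with $\xi=T$ yield the exact relation

$$\Lambda_{N-m}=Ne(s)-\frac v{2N}\,\mathbb EK_T[M],\qquad K_T=\pi(1-T\otimes T)+J_T . \tag{10}$$

Sections S2 and S3 prove the following estimate.

**Lemma 3.** *With $\ell=\pi^{-1}\ln N$, and $s,m$ fixed,*

$$\mathbb EK_T[M]=\pi m^2-\frac\pi3+\frac{m^2}{2\ell}+O(\ell^{-6/5}).$$

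*Proof of Theorem 2.* Lemma 3 and (10) give (4). For $\omega=(-1)^{N-1}$, inequality (8) and the ordering of the exponents give

$$\Lambda_N-\Lambda_{N-1}\le\gamma_N\le\tfrac12(\Lambda_N-\Lambda_{N-2}),$$

and (5) follows. ∎

***Discussion and conclusion.—*** The logarithmic-derivative structure of [3] does not require isotropy: it holds for a two-dimensional network at a critical point. The resulting gas also explains the logarithm in (6). It occupies an interval of length $2\pi^{-1}\ln N$, the missing charge $m$ sits at the two ends, and their logarithmic interaction produces the term $1/\ln N$.

The results are restricted to the self-dual laws (1). They give partial sums with a boundary sign tied to the parity of $k$. In particular, the Ising correlation length is exact, while the localization length $1/\gamma_N$ is determined asymptotically only within a factor two. We do not treat individual exponents in general, departures from self-duality, or the universality of (6) among coupling laws.

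### References

1. Y. V. Fyodorov and P. Le Doussal, arXiv:2610.27154.
2. Y. V. Fyodorov, arXiv:2611.21067.
3. A. Grabsch, arXiv:2611.34455.
4. J. T. Chalker and P. D. Coddington, J. Phys. C **21**, 2665 (1988).
5. J. Asch, O. Bourget and A. Joye, arXiv:1001.3625.
6. S. Cho and M. P. A. Fisher, Phys. Rev. B **55**, 1025 (1997); F. Merz and J. T. Chalker, arXiv:cond-mat/0106023.
7. Vik. S. Dotsenko and Vl. S. Dotsenko, Adv. Phys. **32**, 129 (1983); R. Shankar, Phys. Rev. Lett. **58**, 2466 (1987); A. W. W. Ludwig and J. L. Cardy, Nucl. Phys. B **285**, 687 (1987).
8. A. W. W. Ludwig, Nucl. Phys. B **330**, 639 (1990).
9. R. Mahfouf, arXiv:2509.08928.
10. OpenAI, *Quenched SLE₃ limits for general weak random-bond Ising models*, preprint, github.com/openai/math (2026).
11. D. Chicherin, S. Derkachov and A. P. Isaev, arXiv:1303.4929.
12. B. Kaufman, Phys. Rev. **76**, 1232 (1949).
13. J. F. C. Kingman, Ann. Probab. **1**, 883 (1973).
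14. K. Johansson, Duke Math. J. **91**, 151 (1998).
15. J. Faraut and A. Korányi, *Analysis on Symmetric Cones* (Oxford, 1994), Chaps. VII and XIV.
16. M. Hallnäs and S. Ruijsenaars, Int. Math. Res. Not. **2015**, 10278.
17. A. Gerasimov, D. Lebedev and S. Oblezin, Commun. Math. Phys. **284**, 867 (2008); I. Corwin, N. O'Connell, T. Seppäläinen and N. Zygouras, Duke Math. J. **163**, 513 (2014).
18. B. Simon, *Orthogonal Polynomials on the Unit Circle, Part 1* (AMS, 2005), Chap. 6.

---

## End Matter

***Construction of the domain.—*** We prove Lemma 1 using coordinates of Gelfand–Tsetlin type, with alternating signs in place of interlacing. For $\tau_0\neq0$ let

$$A=1+\Psi\Omega_0^{-1}\Psi^T\epsilon .$$

Then $(A-1)/(z-1)$ is the projection onto the plane $\Psi$ that is orthogonal for the form $\langle f,f'\rangle_\epsilon=\sum_i(-1)^if_if'_i$. The upper left $j\times j$ corner $A_j$ has $\det A_j=\tau_j/\tau_0$.

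Let $k_j=\min(j,k,n-j)$. A *pattern* consists of numbers $0<y_1^{(j)}<\dots<y^{(j)}_{k_j}$ for $1\le j<n$, with no constraint between levels. Patterns form a convex open set of dimension $k(n-k)$. Put $\sigma_j=(-1)^{j-k+1}$ and $x_a^{(j)}=\sigma_jy_a^{(j)}$, and define

$$q_j(x)=\prod_a\big(x-x_a^{(j)}\big),\qquad p_j(x)=(x-1)^{(j-k)_+}(x-z)^{(j+k-n)_+}q_j(x),$$

$$\tilde q_j(x)=q_{j-1}(x)\,q_{j+1}(x)\,(x-1)^{\delta_{j,k}}(x-z)^{\delta_{j,n-k}},$$

with $q_0=q_n=1$. The polynomial $\tilde q_j$ has even degree $2k_j$ and all its roots have sign $-\sigma_j$. It is therefore positive at $x^{(j)}_a$, and we can define

$$r_a^{(j)}=-\sigma_j\frac{\tilde q_j(x_a^{(j)})^{1/2}}{|q_j'(x_a^{(j)})|}.$$

Define vectors $f_a^{(j)}\in\mathbb R^j$ by $f_1^{(1)}=r_1^{(1)}$ and

$$f_b^{(j+1)}=r_b^{(j+1)}\Big(\sum_a\frac{f_a^{(j)}}{x_b^{(j+1)}-x_a^{(j)}}\,,\ 1\Big). \tag{A1}$$

Build a matrix $A$ from the pattern as follows. The part of column $j+1$ above the diagonal is $b^{(j)}=\sum_af_a^{(j)}$. The matrix $\epsilon A$ is symmetric. The trace of $A_j$ is the sum of the roots of $p_j$.

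Suppose first that no $x_a^{(j)}$ equals $1$ or $z$. We show by induction that $A_j$ is diagonalizable, with characteristic polynomial $p_j$, and that $A_jf_a^{(j)}=x_a^{(j)}f_a^{(j)}$. This is clear for $j=1$. Assume it up to $j$ and drop the superscript.

Taking the residue of $[(x-A_j)^{-1}]_{jj}=p_{j-1}/p_j$ at $x_a$ gives

$$\frac{(-1)^jr_a^2}{\langle f_a,f_a\rangle_\epsilon}=\frac{p_{j-1}(x_a)}{p_j'(x_a)}.$$

Since $r_a^2=p_{j-1}(x_a)p_{j+1}(x_a)/p_j'(x_a)^2$, we obtain $(-1)^j\langle f_a,f_a\rangle_\epsilon=p_{j+1}(x_a)/p_j'(x_a)$. The $f_a$ are mutually orthogonal, so the Schur complement formula yields

$$\frac{\det(x-A_{j+1})}{p_j(x)}=x-A_{j+1,j+1}+\sum_a\frac{p_{j+1}(x_a)}{p_j'(x_a)(x-x_a)}=\frac{p_{j+1}(x)}{p_j(x)}.$$

Each zero $x$ of this ratio gives an eigenvector $((x-A_j)^{-1}b^{(j)},1)$ of $A_{j+1}$, in agreement with (A1). The eigenvectors of $A_j$ for $1$ and $z$ are orthogonal to $b^{(j)}$, so they remain eigenvectors after appending a zero. This completes the induction.

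By continuity, $\det(x-A_j)=p_j$ and $(A-1)(A-z)=0$ for every pattern. So $A$ comes from a unique $k$-plane with $\tau_0\ne0$. The map from patterns to planes is smooth, and the pattern is recovered smoothly as the simple roots of the $q_j$. The dimensions agree, so the map is a diffeomorphism onto a connected open set $\mathcal D$. On it, with $|y|=\prod_ay_a$,

$$|\tau_j/\tau_0|=z^{(j+k-n)_+}\,|y^{(j)}|. \tag{A2}$$

The set $\mathcal D$ is also closed in $\{\tau_1\cdots\tau_n\ne0\}$. Along a sequence in $\mathcal D$ converging there, the $y_a^{(j)}$ are bounded, and by (A2) they are bounded away from zero. The entry $A_{j,j+1}=\sum_ar_a^{(j)}$ is a bounded sum of terms of one sign. Hence $|q_j'(x_a^{(j)})|$ is bounded below and no roots collide. Thus $\mathcal D$ is a connected component.

***Signs.—*** The sign of $\tau_j/\tau_0$ is $(-1)^k$ if $j\equiv k \pmod 2$, and $+1$ otherwise. Hence $\tau_{j-1}\tau_{j+1}>0$.

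For $1\le j<n$, the node $B_j$ acts on $A$ by conjugation and preserves $p_i$ for $i\ne j$. At $t=0$,

$$\dot A_j=(-1)^{j+1}e_j\langle b^{(j)},\cdot\rangle_\epsilon-b^{(j)}e_j^T,$$

where $e_j$ is the last basis vector of $\mathbb R^j$. First-order perturbation theory gives $\dot x_a^{(j)}=-2r_a^{(j)}$ for generic patterns, and so for all patterns. That is,

$$\dot y_a^{(j)}=2|r_a^{(j)}|>0, \tag{A3}$$

so $\eta_j>0$.

It remains to treat $\eta_n=\eta_0=A_{1n}/\omega$. By (A1), $A_{1n}$ is a sum of products

$$r_1^{(1)}\prod_{j=2}^{n-1}\frac{r^{(j)}_{a_j}}{x_{a_j}^{(j)}-x_{a_{j-1}}^{(j-1)}}.$$

Each of the $n-2$ fractions is negative, $n$ is even, and $r_1^{(1)}$ has the sign $(-1)^{k-1}$ of $\omega$. Hence $\eta_n>0$, which proves Lemma 1. ∎

***The invariant measure.—*** Write $\Pi(y,y')=\prod_{a,b}(y_a+y_b')^{-1/2}$ and $\Delta(y)=\prod_{a<b}|y_a-y_b|$. On $\mathcal D$,

$$|\tau_0|^{-N}d\Psi=c\;\Pi(y^{(k)},1)\,\Pi(y^{(n-k)},z)\prod_{j=1}^{n-2}\Pi(y^{(j)},y^{(j+1)})\prod_{j=1}^{n-1}\Delta(y^{(j)})\,dy^{(j)}. \tag{A4}$$

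Indeed, the left side is invariant under $B_1,\dots,B_{n-1}$. The right side is invariant under the vector fields (A3), because its density times $|r_a^{(j)}|$ does not depend on $y_a^{(j)}$. These fields generate $\mathfrak{so}(\epsilon)$, whose orbits on nondegenerate planes are open. The ratio of the two sides is therefore constant on $\mathcal D$.

---

## Supplemental Material

### S1. The normalization integral

We prove Lemma 2. The kernels below are those of the hyperbolic Calogero–Moser system [16], and the recursive argument follows the one used for Whittaker functions [17]. The letter $c$ denotes positive constants independent of $s$ and of the spectral parameters.

For positive tuples $y\in\mathbb R_+^l$ and $y'\in\mathbb R_+^{l'}$, define

$$\mathsf K_b(y,y')=\Big(\frac{|y|}{|y'|}\Big)^{b/2}\prod_{i,j}\frac{(y_iy_j')^{1/4}}{(y_i+y_j')^{1/2}},\qquad d\nu(y)=\Delta(y)\,|y|^{-\frac{l+1}2}dy,$$

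and let $G(u)=\Gamma(\frac14+\frac u2)\Gamma(\frac14-\frac u2)$. Starting from $\Phi_\emptyset=1$, put

$$\Phi_{u_1,\dots,u_l}(y)=\int_{\mathbb R_+^{l-1}}\mathsf K_{u_l}(y,y')\,\Phi_{u_1,\dots,u_{l-1}}(y')\,d\nu(y').$$

Let $Q_b$ be the integral operator with kernel $\mathsf K_b$ between tuples of equal length.

Take $u_j=(-1)^js/2$. In (A4), each variable at level $j$ occurs in $2k_j$ factors $(y_a+y'_b)^{-1/2}$. Using this and (A2), we get

$$\mathcal Z(s)=c\,e^{c's}\int F_R\;Q_{u_{n-k}}\cdots Q_{u_{k+1}}F_L\;d\nu, \tag{S1}$$

where

$$F_L=\mathsf K_0(\cdot,1)\,\Phi_{u_1,\dots,u_k},\qquad F_R=\mathsf K_0(\cdot,z)\,\Phi_{-u_n,\dots,-u_{n-k+1}} .$$

**Spherical functions.** Identify $y$ with the eigenvalues of a positive real symmetric $l\times l$ matrix $Y$. Then $\nu$ is the radial part of $d^*Y=(\det Y)^{-(l+1)/2}dY$. If $d_a(Y)$ are the ratios of successive leading principal minors, the spherical functions are

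$$\varphi_u(Y)=\int_{O(l)}\prod_ad_a(OYO^T)^{\frac{u_a}2+\frac{2a-l-1}4}\,dO,\qquad u\in\mathbb C^l.$$

We use two classical results [15]. The first is the Laplace formula, valid for $\operatorname{Re}u_a>\frac{l-1}2$:

$$\int e^{-\operatorname{tr}XY}\varphi_u(Y)\,d^*Y=c\prod_a\Gamma\big(\tfrac{u_a}2-\tfrac{l-1}4\big)\,\varphi_{-u}(X).$$

The second is the Plancherel theorem for $\hat F(\lambda)=\int F\varphi_{i\lambda}\,d\nu$. The spectral measure is $c\prod_{a<b}\lambda_{ab}\tanh(\pi\lambda_{ab}/2)\,d\lambda$.

Write $\det(X+Y)^{-\alpha-\beta}$ as a Laplace transform and apply the Laplace formula twice. For fixed real $\alpha+\beta$ this gives

$$\int\frac{(\det Y)^\alpha(\det X)^\beta}{\det(X+Y)^{\alpha+\beta}}\varphi_u(Y)\,d^*Y=c\,\varphi_u(X)\prod_a\Gamma\big(\alpha-\tfrac{l-1}4+\tfrac{u_a}2\big)\Gamma\big(\beta-\tfrac{l-1}4-\tfrac{u_a}2\big), \tag{S2}$$

whenever the arguments of the Gamma functions have positive real part. We also need, for $X,Y\ge0$,

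$$\int_{O(l)}\det(1+XOYO^T)^{-l/2}\,dO=\prod_{a,b}(1+x_ay_b)^{-1/2}. \tag{S3}$$

To prove it, let $W$ be a standard Gaussian $l\times l$ matrix and let $O,O'$ be independent Haar matrices. The matrices $O'WX^{1/2}O$ and $O'X^{1/2}W$ are bi-invariant and have the same singular value law, so they have the same law. Multiply each on the right by $Y^{1/2}$ and average $\exp(-\frac12\|\cdot\|_{\rm HS}^2)$. This gives the two sides of (S3).

**Three identities.** First, (S3) and (S2) with $\alpha=\frac l4-\frac b2$, $\beta=\frac l4+\frac b2$ give

$$Q_b\varphi_u=c\prod_aG(u_a-b)\,\varphi_u,\qquad|\operatorname{Re}(u_a-b)|<\tfrac12. \tag{S4}$$

Second, let $y$ have $l+1$ entries and $y'$ have $l$. Let $X_O$ be the $l\times l$ corner of $OYO^T$. Equation (S3) in size $l+1$, with one zero eigenvalue, gives

$$\mathsf K_0(y,y')=|y|^{l/4}|y'|^{(l+1)/4}\int\det(Y'+X_O)^{-(l+1)/2}\,dO .$$

By (S2) and the reflection formula,

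$$\int\mathsf K_b(y,y')\varphi_u(y')\,d\nu(y')=\frac{c\,|y|^{\frac l4+\frac b2}}{\prod_a\cos\frac{\pi(u_a-b)}2}\int(\det X_O)^{-\frac{l+1}4-\frac b2}\varphi_u(X_O)\,dO=\frac{c\,\varphi_{(u,b)}(y)}{\prod_a\cos\frac{\pi(u_a-b)}2}.$$

By induction,

$$\Phi_u=\frac{c\,\varphi_u}{\prod_{a<b}\cos\frac{\pi(u_a-u_b)}2},\qquad|\operatorname{Re}(u_a-u_b)|<1. \tag{S5}$$

Third, for real $|u_a|<\frac12$ and imaginary $u'_b$,

$$I_l:=\int\mathsf K_0(y,1)\,\Phi_u(y)\,\Phi_{u'}(y)\,d\nu(y)=c\prod_{a,b\le l}G(u_a+u'_b). \tag{S6}$$

To see this, expand $\Phi_u$ once and use $\mathsf K_0(y,1)\mathsf K_{u_l}(y,y')=\mathsf K_{-u_l}((y',1),y)$. By (S4) and (S5), the $y$ integral is $c\prod_{b\le l}G(u_l+u_b')\,\Phi_{u'}(y',1)$. Next expand $\Phi_{u'}$ once and use $\mathsf K_{u_l'}((y',1),y'')=\mathsf K_{-u_l'}(y'',y')\mathsf K_0(y'',1)$. The $y'$ integral produces $c\prod_{a<l}G(u_a+u_l')$ and leaves $I_{l-1}$. The same computation with $u'=0$ shows that all these integrals converge absolutely.

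**Evaluation of (S1).** Consider the class of symmetric functions $F$ with $0\le F\le C\varphi_0$ for some $C$, and $\int F\varphi_0\,d\nu<\infty$. They lie in $L^2(\nu)$, their transforms converge absolutely, and by (S4) each $Q_{u_j}$ preserves the class.

Weyl's majorization inequality for the Cholesky factor gives $\sum_a|\ln d_a|\le\sum_a|\ln y_a|$. Hence $\mathsf K_0(y,1)\varphi_u(y)\le\varphi_0(y)$ for real $|u_a|\le\frac12$. With (S5) and (S6), this shows that $F_L$ is in the class. So is $F_R$, by scaling.

By (S5) and (S6),

$$\hat F_L(\lambda)=c\prod_{a<b}\cosh\tfrac{\pi\lambda_{ab}}2\prod_{j\le k}\prod_aG(u_j+i\lambda_a).$$

The transform $\hat F_R(-\lambda)$ is the same expression with $j>n-k$, multiplied by $e^{c''s}e^{-i\theta\sum_a\lambda_a}$. Each $Q_{u_j}$ multiplies a transform by $\prod_aG(u_j+i\lambda_a)$.

Now apply Plancherel's theorem to (S1). We have $\prod_{j=1}^nG(u_j+i\lambda)=w(\lambda)^N$ and $2\tanh x\cosh^2x=\sinh2x$. Since $Z_{N,k}$ is even in $\theta$, Lemma 2 follows. ∎

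### S2. A bound on the fluctuations of the gas

In this section and the next, $N$ is large, $\ell=\pi^{-1}\ln N$, and constants may depend on $s$ and $m$. Let $M_0=\mathcal L-k\rho$, which has total mass zero, and put

$$h(\lambda)=M_0\big((-\infty,\lambda]\big),\qquad u=(1-\tfrac14\partial^2)^{-1}h,\qquad\|h\|_*^2=\int\big(u^2+\tfrac14u'^2\big).$$

**Lemma 4.** *For some $\delta>0$ we have $\mathbb E\,e^{\delta\|h\|_*^2}\le e^{C\ell}$. Hence $\mathcal N=1+\|h\|_*$ satisfies $\mathbb E\mathcal N^q\le C_q\ell^{q/2}$ for every $q\ge1$.*

*Proof.* The density $\mathsf P$ is proportional to $\mathcal W\,e^{mM_0(g*\rho)}$, where

$$\mathcal W=\exp\Big(-\sum_{a<b}g(\lambda_{ab})+k\,\mathcal L(g*\rho)-\tfrac{k^2}2\int\rho\;g*\rho\Big).$$

Put $\alpha=\pi F(\lambda)$, and let $X$ be either $X_1=2\cos\alpha$ or $X_2=e^{2i\alpha}$. In both cases $\int\ln|X(\lambda)-X(\mu)|\,\rho(\mu)\,d\mu=0$. The smooth kernel

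$$Q_X(\lambda,\mu)=-2\ln|X(\lambda)-X(\mu)|-g(\lambda-\mu)$$

has diagonal $\ln(\pi/|X'|^2)$. Consequently

$$\mathcal W=\pi^{-k/2}\,e^{Q_X[M_0]/2}\prod_{a<b}|X(\lambda_a)-X(\lambda_b)|^2\prod_a|X'(\lambda_a)|. \tag{S7}$$

Terms of $Q_X$ that depend on only one variable do not contribute to $Q_X[M_0]$. Put $c_k=\pi^{-k/2}(2\pi)^kk!$.

*Lower bound on the normalization.* Define $\tilde\lambda$ by $\sinh\pi\tilde\lambda=\sinh\pi\lambda/\cos(\pi s/2)$, so that $\cos\alpha=-T(\tilde\lambda)$. Up to one-variable terms,

$$Q_{X_1}=\ln\frac{\lambda-\mu}{\sinh\pi(\lambda-\mu)}+2\ln\frac{\sinh\pi(\lambda-\mu)}{\sinh\pi(\tilde\lambda-\tilde\mu)}.$$

The first term has multiplier $\frac{\pi}{|p|}(\coth\frac{|p|}2-1)\ge0$ on measures of mass zero. For the second, $\tilde\lambda$ is reached at a positive time $t_*$ by the flow $\dot\lambda_t=T(\lambda_t)$. Along this flow,

$$\partial_t\ln|\sinh\pi(\lambda_t-\mu_t)|=\pi\big(1-T(\lambda_t)T(\mu_t)\big).$$

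The second term therefore contributes $2\pi\int_0^{t_*}M_0(T(\lambda_t))^2\,dt\ge0$. Hence $Q_{X_1}[M_0]\ge0$, and (S7) gives

$$\int\mathcal W\,e^{mM_0(g*\rho)}\ge\tfrac12c_k\,\mathbb E_{SO(2k)}\,e^{M_0(f)},\qquad f=\ln(2\sin\alpha)+m\,g*\rho .$$

Here the $\alpha_a$ are the eigenangles of a Haar matrix in $SO(2k)$, and $f$ is Lipschitz in $\lambda$. In this ensemble,

$$\mathbb E_{SO(2k)}h=\sum_{j=1}^{k-1}\frac{\sin2j\alpha}{2\pi j}=O\big(\min(1,ke^{-\pi|\lambda|})\big).$$

By Jensen's inequality the normalization is at least $c_ke^{-C\ell}$.

*Reduction to the circular ensemble.* By (S7) with $X_2$, it suffices to prove

$$\mathbb E_{\rm CUE}\exp\Big(\tfrac12Q_{X_2}[M_0]+mM_0(g*\rho)+\delta\|h\|_*^2\Big)\le e^{C\ell}, \tag{S8}$$

where the $X_2(\lambda_a)$ are the eigenvalues of a Haar matrix in $U(k)$.

Up to one-variable factors, $|X_2(\lambda)-X_2(\mu)|$ equals $|\sinh\frac\pi2(\lambda-\mu)|\cosh\frac\pi2(\lambda+\mu)$. The energy of $M_0$ for the kernel $-2\ln|X_2(\lambda)-X_2(\mu)|$ is therefore $\langle h,\mathcal Ch\rangle$, where $\mathcal C$ has multiplier $2\pi p\coth\frac p2$ on odd functions and $2\pi p\tanh\frac p2$ on even functions. Thus $Q_{X_2}[M_0]=\langle h,(\mathcal C-\mathcal A)h\rangle$. The multiplier of $\mathcal C-\mathcal A$ is strictly negative on even functions. On odd functions it is

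$$\frac{2\pi|p|}{e^{|p|}-1}\le\frac{2\pi}{1+p^2/4}.$$

Next, $M_0(g*\rho)=-\langle h,(\ln w)'\rangle$. The function $(\ln w)'$ has sign $-\operatorname{sgn}\lambda$ and is bounded together with its derivative. Also $h\operatorname{sgn}\lambda\le CNe^{-\pi|\lambda|}$. A smooth cutoff at $|\lambda|=\ell$ gives

$$mM_0(g*\rho)\le C+C\sqrt\ell\,\|h\|_*\le\delta\|h\|_*^2+C_\delta\ell .$$

Let $u_o,u_e$ be the odd and even parts of $u$. For small $\delta$, treating $|p|\le1$ and $|p|\ge1$ separately for the even part, the exponent in (S8) is at most $\frac12\mathcal E+C_\delta\ell$, where

$$\mathcal E=(2\pi+4\delta)\int\big(u_o^2+\tfrac14u_o'^2\big)+5\delta\int u_e'^2 .$$

*Gaussian domination.* The monotone form of the strong Szegő theorem [18] states that, for real bounded $f$ on the circle,

$$\mathbb E_{\rm CUE}\,e^{\sum_af(X_a)-k\hat f_0}\le\exp\sum_{j\ge1}j|\hat f_j|^2 .$$

The exponent on the right is the Legendre transform of half the logarithmic energy above. Hence, for integrable $\psi$,

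$$\mathbb E_{\rm CUE}\,e^{\langle h,\psi\rangle}\le e^{\langle\psi,\mathcal C^{-1}\psi\rangle/2}.$$

Let $\mathcal E_D$ be $\mathcal E$ with its integrals restricted to $[-D,D]$. Expand it as a sum of squares of linear forms in $h$ and linearize each square by a Gaussian integral. This gives

$$\mathbb E_{\rm CUE}\,e^{\beta\mathcal E_D/2}\le\det(1-\beta\mathcal B)^{-1/2},\qquad\mathcal B=\mathcal C^{-1/2}\mathcal E_D\,\mathcal C^{-1/2},$$

provided $\beta\|\mathcal B\|<1$. On odd functions $\mathcal C\ge4\pi$, and $\int dp/(1+p^2/4)=2\pi$. So

$$\|\mathcal B\|\le\tfrac12+O(\delta),\qquad\operatorname{Tr}\mathcal B\le(1+O(\delta))D .$$

Use the convexity of $-\ln(1-x)$ and the inequality $\ln4<\frac32$. For $\delta$ small and some fixed $\beta>\frac32$, we obtain $\mathbb E_{\rm CUE}\,e^{\beta\mathcal E_D/2}\le e^{3D/2}$.

Suppose $\max_a|\lambda_a|\le D$ with $D\ge\ell$. Then $u-\frac14u''=O(e^{-\pi(|\lambda|-D)})$ outside $[-D,D]$. Solving this equation gives, for $r\ge1$,

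$$\mathcal E\le(1+Ce^{-4r})\,\mathcal E_{D+r}+C .$$

Fix $r$ large. Since $\mathbb P_{\rm CUE}(\max|\lambda_a|>D-1)\le CNe^{-\pi D}$, Hölder's inequality with exponents $\frac32$ and $3$ gives

$$\mathbb E_{\rm CUE}\big[e^{\mathcal E/2};\,D-1<\max|\lambda_a|\le D\big]\le Ce^{D}\,(Ne^{-\pi D})^{1/3}.$$

This is summable over integers $D\ge\ell$, because $\pi>3$. The event $\max|\lambda_a|\le\lceil\ell\rceil$ contributes at most $Ce^\ell$. This proves (S8). ∎

### S3. Large $N$ analysis

We prove Lemma 3. Define the height function

$$H(\lambda)=M\big((-\infty,\lambda]\big)+\tfrac m2=u-\tfrac14u''+m\big(\tfrac12-F\big).$$

Since $H(\pm\infty)=\mp m/2$, we have $M(f)=-\langle H,f'\rangle$ whenever $f$ has opposite limits at $\pm\infty$. In particular,

$$K_T[M]=\pi m^2+\langle H,\mathcal KH\rangle,\qquad\mathcal K=\partial_\lambda\partial_\mu K_T,$$

$$U_\xi=\tfrac12K_\xi[M]+\langle H,\mathcal A(N\xi\rho)\rangle .$$

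Put $R=\ell^{3/5}$. A quantity is *negligible* if its absolute value has mean $O(\ell^Ce^{-\pi R})$.

**Kernel estimates.** Suppose $|\partial_\lambda^i\partial_\mu^j\Theta|\le\varpi(\lambda)\tilde\varpi(\mu)$ for $i,j\le1$. Integrating the terms $u''$ by parts gives

$$|\langle H,\Theta H\rangle|\le C\big(\mathcal N\|\varpi\|_2+\|\varpi\|_1\big)\big(\mathcal N\|\tilde\varpi\|_2+\|\tilde\varpi\|_1\big), \tag{S9}$$

and the analogous bound holds in one variable. We use the weights $\varpi_r=(r+|\lambda|)^{-3/2}$, for which $\|\varpi_r\|_2=r^{-1}$ and $\|\varpi_r\|_1=4r^{-1/2}$.

Call a function *admissible* if it and each of its derivatives is $O(\varpi_1)$, uniformly in $N$. For kernels use $\varpi_1\otimes\varpi_1$.

If $\Xi'$ is a fixed Schwartz function, then $\partial_\lambda\partial_\mu J_\Xi$ is admissible. When $2|\lambda-\mu|\le1+\max(|\lambda|,|\mu|)$, this follows from $J_\Xi=\int_0^1\Xi'(t\lambda+(1-t)\mu)\,dt$. Otherwise, differentiate the quotient: each term is $O(|\lambda-\mu|^{-3})$, or a Schwartz function of one variable times $O(|\lambda-\mu|^{-2})$. In particular $\mathcal K$ is admissible.

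The operator $\mathcal A$ can be written as

$$\mathcal Af(\lambda)=2\pi f(\lambda)+\mathrm{p.v.}\!\int\big(f(\lambda)-f(\lambda+r)\big)g''(r)\,dr,\qquad g''(r)=\frac1{r^2}+\frac{\pi^2}{\sinh^2\pi r}.$$

Its inverse is convolution with $\mathsf C(r)=\frac1{4\pi^2}\ln(1+r^{-2})$. Both kernels decay as $r^{-2}$, so both operators preserve admissibility.

**Step 1: few charges lie beyond the edge.** Let $n_\pm=\#\{a:\pm\lambda_a\ge\ell+2R\}$. We claim that

$$\mathbb E\,n_\pm^2\le C\ell^{-1/5}. \tag{S10}$$

Take a fixed smooth probability density $\Xi'$ supported in $(0,1)$. Put $b(y)=\Xi'\big(\frac{y-\ell-R}R\big)$ and $T_y=T(\cdot-y)$, and apply (9) to

$$\xi=\int b(y)\,(1+T_y)\,dy .$$

The function $N\xi\rho$ and its derivatives are $O(\ell^Ce^{-\pi R}\varpi_1)$, so $\langle H,\mathcal A(N\xi\rho)\rangle$ is negligible. As in (10),

$$K_\xi[M]=\pi\int b(y)\big(m^2-M(T_y)^2\big)\,dy+J_\xi[M].$$

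On the support of $b$ we have $M(T_y)=m+\mathcal L(1+T_y)-O(e^{-\pi R})$ and $\mathcal L(1+T_y)\ge n_+$. Therefore

$$M(T_y)^2-m^2\ge\tfrac12n_+^2-O(e^{-\pi R}).$$

Since $\xi'=b*T'$, the kernel $J_\xi$ is twice an average of diagonal translates of $J_\Xi(\lambda/R,\mu/R)$. The mixed derivatives of the latter are $O(R\,\varpi_R\otimes\varpi_R)$. By (S9), $|J_\xi[M]|\le C(1+\mathcal N^2/R)$.

Thus $\mathbb EU_\xi=0$ and Lemma 4 give $R\,\mathbb En_+^2\le C\ell/R$. This is (S10), and $n_-$ has the same law as $n_+$.

**Step 2: covariance in the bulk.** Let $\chi$ be a smooth cutoff equal to $1$ for $|\lambda|\le\ell-2R$ and to $0$ for $|\lambda|\ge\ell-R$, with $\chi^{(i)}=O(R^{-i})$. For every admissible kernel $\Theta$,

$$\mathbb E\langle H,\mathcal A\chi\Theta H\rangle=\int\chi(\lambda)\Theta(\lambda,\lambda)\,d\lambda+O(\ell^Ce^{-\pi R}). \tag{S11}$$

To prove this, integrate by parts with the configuration-dependent field $\xi=\chi\,\Theta H/(N\rho)$. Since $\partial_{\lambda_a}(\Theta H)(\lambda)=-\Theta(\lambda,\lambda_a)$, we obtain

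$$\mathbb EU_\xi=\mathbb E\mathcal L(f),\qquad f(\lambda)=\frac{\chi(\lambda)\Theta(\lambda,\lambda)}{N\rho(\lambda)}.$$

On the support of $\chi$, the function $1/(N\rho)$ and its derivatives are $O(e^{-\pi R})$. So $M(f)$ is negligible, and $\mathcal L(f)-M(f)$ is the integral in (S11).

The kernel $K_\xi$ has opposite limits at $\pm\infty$ in each variable. Its mixed derivatives are $O\big(\mathcal Ne^{-\pi R}(1+|\lambda-\mu|)^{-2}\big)$, and they vanish unless $\min(|\lambda|,|\mu|)\le\ell$. By (S9) and Lemma 4, $K_\xi[M]$ is negligible. This proves (S11).

Let $\bar\chi=1-\chi$, $\mathcal P=\mathcal A\bar\chi\mathcal A^{-1}$ and $\mathcal K_1=\mathcal P\mathcal K\mathcal P^T$. The kernel $\mathcal K-\mathcal K_1$ is the symmetric part of $\mathcal A\chi\Theta$, where $\Theta=\mathcal A^{-1}\mathcal K(1+\mathcal P^T)$ is admissible. So (S11) gives

$$\mathbb E\langle H,\mathcal KH\rangle=\iint\mathsf C(\lambda-\mu)\,(\mathcal K-\mathcal K_1)+\mathbb E\langle H,\mathcal K_1H\rangle+O(\ell^Ce^{-\pi R}). \tag{S12}$$

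Since $\int(T(\mu+r)-T(\mu))\,d\mu=2r$, we have

$$\int\mathcal K(\mu+r,\mu)\,d\mu=-2(\pi r\coth\pi r)'' ,$$

whose Fourier transform is $-\pi p^2/\sinh^2(p/2)$. By Parseval's identity,

$$\iint\mathsf C(\lambda-\mu)\,\mathcal K=-\frac2\pi\int_0^\infty\frac{p\,dp}{e^p-1}=-\frac\pi3. \tag{S13}$$

**Step 3: the two ends.** For admissible $f$, put $\tilde f=\mathcal A^{-1}f$. Then

$$(\mathcal Pf-\bar\chi f)(\lambda)=\mathrm{p.v.}\!\int\big(\bar\chi(\lambda)-\bar\chi(\lambda+r)\big)\tilde f(\lambda+r)\,g''(r)\,dr .$$

For $|\lambda|\le\ell/2$ this is $O(\ell^{-5/2})$. For $|\lambda|\ge\ell/2$, the range $|r|\le|\lambda|/2$ contributes $O(\varpi_\ell\ln R/R)$ and the rest contributes $O(\lambda^{-2})$. The difference is thus $O(\ell^{-1/2}\varpi_\ell)$, and the same holds for its derivatives. Applying this in each variable,

$$\mathcal K_1=\bar\chi\mathcal K\bar\chi+O(\ell^{-1/2}\varpi_\ell\otimes\varpi_\ell),\qquad\bar\chi\mathcal K\bar\chi=O(\varpi_\ell\otimes\varpi_\ell),$$

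with the same bounds for derivatives. It follows that $\iint\mathsf C(\lambda-\mu)\,\mathcal K_1=O(\ell^{-2})$. By (S9) and Lemma 4, replacing $\mathcal K_1$ by $\bar\chi\mathcal K\bar\chi$ changes $\mathbb E\langle H,\mathcal K_1H\rangle$ by $O(\ell^{-3/2})$.

Next replace $\bar\chi$ by a cutoff $\bar\chi_1$ equal to $0$ for $|\lambda|\le\ell+2R$ and to $1$ for $|\lambda|\ge\ell+3R$. The two cutoffs differ on a set of length $O(R)$. By (S9), this costs $O(\ell^{-3/2}R^{1/2})=O(\ell^{-6/5})$.

On the support of $\bar\chi_1$,

$$\big|H+\tfrac m2\operatorname{sgn}\lambda\big|\le n_++n_-+Ce^{-\pi R},$$

and $\iint|\bar\chi_1\mathcal K\bar\chi_1|=O(1/\ell)$. Using (S10) and $n_\pm\le n_\pm^2$, we find

$$\mathbb E\langle H,\mathcal K_1H\rangle=\frac{m^2}4\iint_{|\lambda|,|\mu|>\ell}\operatorname{sgn}(\lambda\mu)\,\mathcal K+O(\ell^{-6/5}).$$

Up to terms exponentially small in $\ell$, the last integral equals $2J_T(\ell,-\ell)$, which is $2/\ell$ to the same accuracy. Together with (S12) and (S13), this gives

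$$\mathbb E\langle H,\mathcal KH\rangle=-\frac\pi3+\frac{m^2}{2\ell}+O(\ell^{-6/5}),$$

which proves Lemma 3. ∎
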